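# Minimax Time Series Prediction under a Path Length Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial prediction of a time series under square loss when the comparator sequence pays for the distance it travels. This is the standard measure of non-stationarity in online learning, but the known minimax analysis of time series prediction needs a quadratic penalty. For scalar data in $[-1,1]$ we solve the problem to leading order. Let $u$ be the positive root of $u\tanh u=1$. An explicit, efficient strategy has regret at most $3u^{2/3}T^{1/3}V^{2/3}$ over $T$ rounds against every comparator that starts at the origin and travels at most $V$. No strategy improves on this constant when $T^{-1/2}\ll V\ll T$. In the same range, the minimax regret for data in the unit ball of $\mathbb R^d$ is larger by a factor of at most $1.49+o(1)$, whatever the dimension. For strongly convex losses with bounded gradients on any compact convex set, and a given budget $V$, we obtain dynamic regret $O(T^{1/3}V^{2/3}+\log T)$ with no dependence on the dimension.

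## 1 Introduction

Signals that have to be tracked rarely change at an even pace. A price or a sensor reading may drift for a long time and then jump. A benchmark for online prediction should allow both kinds of movement.

Koolen, Malek, Bartlett and Abbasi-Yadkori [1] computed minimax strategies against comparators that pay a quadratic penalty, such as the sum of their squared increments. That penalty charges $T$ times more for a jump than for the same change spread over $T$ rounds. The *path length*

$$P(\hat{\boldsymbol a}):=\sum_{t=1}^T\|\hat{\boldsymbol a}_t-\hat{\boldsymbol a}_{t-1}\|,\qquad \hat{\boldsymbol a}_0:=\boldsymbol 0,$$

charges the two equally, and it is the measure on which the theory of dynamic regret is built [2, 3]. With $\mathcal B$ the Euclidean unit ball of $\mathbb R^d$, it leads to the game

$$\mathcal R_d(T,\lambda):=\min_{\boldsymbol a_1}\max_{\boldsymbol x_1\in\mathcal B}\cdots\min_{\boldsymbol a_T}\max_{\boldsymbol x_T\in\mathcal B}\ \underbrace{\sum_{t=1}^T\|\boldsymbol a_t-\boldsymbol x_t\|^2}_{\text{online loss}}-\underbrace{\min_{\hat{\boldsymbol a}}\Big\{\sum_{t=1}^T\|\hat{\boldsymbol a}_t-\boldsymbol x_t\|^2+\lambda P(\hat{\boldsymbol a})\Big\}}_{\text{offline cost }L^*}. \tag{1}$$

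We write $\mathcal D_d(T,V)$ for the minimax *dynamic regret*, in which the penalty is replaced by the constraint $P(\hat{\boldsymbol a})\le V$.

The backward induction of [1] works because every value function is quadratic, and its authors point out the difficulty of leaving that setting. In (1) even the offline cost has no closed form. We show that the scalar game nevertheless has a simple answer. Let $u=1.19967\ldots$ solve $u\tanh u=1$. Then for all $T$, $\lambda$ and $V$,

$$\mathcal R_1(T,\lambda)\le\frac{4u^2\,T}{\lambda^2}\qquad\text{and}\qquad\mathcal D_1(T,V)\le 3u^{2/3}\,T^{1/3}V^{2/3}. \tag{2}$$

The first bound is tight up to a factor $1+o(1)$ when $1\ll\lambda\ll\sqrt T$, and the second when $T^{-1/2}\ll V\ll T$. These are exactly the ranges in which the bounds diverge but remain sublinear.

The proof rests on a conservation law. The offline problem is a dynamic program over a convex function $f$ of the comparator's position. We find integrals $\int e^{-f}h(f')$ that do not change when the comparator is allowed to move. One choice of $h$ turns the integral into an exponential weights potential, which yields the strategy. A nearby choice yields the lower bound.

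We then show that the dimension hardly matters. For $T^{-1/2}\ll V\ll T$, uniformly in $d$,

$$3.38-o(1)\ \le\ \frac{\mathcal D_d(T,V)}{T^{1/3}V^{2/3}}\ \le\ 5.03+o(1).$$

Finally, we carry both strategies over to strongly convex losses with bounded gradients on a compact convex set. For a given budget $V$, this gives the best possible constant on the line and a dimension-free bound in general.

### 1.1 Related Work

Against a fixed comparator, minimax strategies are known for square loss [4] and strongly convex losses [5], and the leading constant is known for fixed-design linear regression [6]. The closest result for moving comparators is [1].

For path length, previous work concerns rates. The exponent $1/3$ is classical in total variation denoising [7]. For individual sequences it follows, up to logarithmic factors, from the entropy bounds of Rakhlin and Sridharan [8]; see [9] for recent lower bounds. Baby and Wang gave efficient algorithms for exp-concave [10] and strongly convex [11] losses. Their bound in the latter case is $\tilde O(d^{1/3}T^{1/3}V^{2/3}\vee d)$, with path length measured in the larger $\ell_1$ norm. Theorem 11 removes the dimension and the logarithmic factors from the leading term. To our knowledge the leading constant was not known, even for scalar square loss.

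Several of our tools are borrowed. The offline recursion is Johnson's [12], and Lemma 3 is Vovk's mixability of the square loss [13]. The Gaussian integral in Section 5 is a penalized Shtarkov integral. Mourtada [14] relates such integrals to intrinsic volumes, which are known for Lipschitz and monotone classes [15]. The strategy of Section 6 combines the perturbed leader [16] with the forward step of [13, 17]. Its $\cos^2$ density minimizes Fisher information, and also appears in the online pursuit of a Brownian path [18]. Lifting scalar inequalities by random projections goes back to Marcinkiewicz and Zygmund. Our treatment of constraints adapts a gradient correction of Cutkosky [19].

**Outline** Section 2 treats the offline problem and proves the conservation law. Section 3 deals with a single round. Section 4 gives the scalar strategy, and Section 5 the matching lower bound. Sections 6 and 7 cover vector data and strongly convex losses. Section 8 lists open problems.

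## 2 Protocol and Offline Problem

We allow the learner a hint about the location of the next point. For $t=1,\dots,T$:

- A hint $\boldsymbol b_t\in\mathbb R^d$ is announced.
- The learner chooses $\boldsymbol a_t\in\mathbb R^d$.
- The point $\boldsymbol x_t\in\mathbb R^d$ is revealed, at a cost of $\|\boldsymbol a_t-\boldsymbol x_t\|^2$.

Problem (1) has $\boldsymbol b_t=\boldsymbol 0$, while $\boldsymbol b_t=\boldsymbol x_{t-1}$ suits data with bounded increments. Our upper bounds hold for individual sequences, so hints may be chosen adaptively.

Until Section 6 we take $d=1$. Put $r:=\lambda/2>0$ and define

$$f_0(\theta):=r|\theta|,\qquad \tilde f_t(\theta):=f_{t-1}(\theta)+\tfrac12(\theta-x_t)^2,\qquad f_t(\theta):=\min_{\theta'}\big\{\tilde f_t(\theta')+r|\theta-\theta'|\big\}. \tag{3}$$

Unrolling the recursion gives

$$f_t(\theta)=\min_{\hat a_1,\dots,\hat a_t}\Big\{\tfrac12\sum_{s\le t}(\hat a_s-x_s)^2+r\sum_{s\le t}|\hat a_s-\hat a_{s-1}|+r|\theta-\hat a_t|\Big\}, \tag{4}$$

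so $L^*=2\min f_T$. Derivatives of convex functions are understood almost everywhere.

**Lemma 1.** *Each $f_t$ is convex with $|f_t'|\le r$. For $t\ge1$ there are $\theta_-\le\theta_+$ such that $f_t=\tilde f_t$ on $[\theta_-,\theta_+]$. To the right of this interval $f_t'=r\le\tilde f_t'$, and to the left $f_t'=-r\ge\tilde f_t'$.*

*Proof.* By induction $\tilde f_t$ is strongly convex, so there are points $\theta_\pm$ with $\pm r\in\partial\tilde f_t(\theta_\pm)$. The optimality condition in (3) shows that the best $\theta'$ is the projection of $\theta$ onto $[\theta_-,\theta_+]$. $\square$

For $0<s\le u$ define

$$h_s(z):=\begin{cases}\cosh(sz/r)&\text{if }|z|\le r,\\ |z|\cosh(s)/r&\text{if }|z|\ge r,\end{cases}\qquad\qquad \Phi_s(f):=\int_{\mathbb R}e^{-f(\theta)}\,h_s\big(f'(\theta)\big)\,d\theta .$$

**Lemma 2** (Conservation). *For all data and all $t\ge1$, we have $\Phi_s(f_t)=\Phi_s(\tilde f_t)$.*

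*Proof.* The integrands agree on $[\theta_-,\theta_+]$. Let $f$ be either of the two functions. On $(\theta_+,\infty)$ we have $f'\ge r$, so the integrand is $r^{-1}\cosh(s)f'e^{-f}$. Its integral is $r^{-1}\cosh(s)e^{-f(\theta_+)}$, which is the same for both functions. The left tail is symmetric. $\square$

The number $u$ enters because $\cosh(w)/w$ decreases on $(0,u]$ and increases on $[u,\infty)$. With $\alpha:=\cosh(u)/r$, this gives

$$\alpha|z|\ \le\ h_u(z)\ \le\ \cosh(uz/r)\qquad\text{for all }z, \tag{5}$$

$$h_s(z)\ \ge\ \cosh(sz/r)\qquad\text{for }|z|\le ru/s. \tag{6}$$

The upper bound uses (5) and the lower bound uses (6).

## 3 A Single-shot Squared Loss Game

In each round the learner will have to imitate a mixture of predictions. We prove the required form of mixability, since our mixtures extend beyond the range of the data.

**Lemma 3.** *Let $\nu$ be a finite nonzero measure on $\mathbb R$, and let $m(x):=\int e^{-(x-\theta)^2/2}\,\nu(d\theta)$. For $b\in\mathbb R$ put $a:=b+\frac12\ln\frac{m(b+1)}{m(b-1)}$. Then*

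$$m(x)\le\nu(\mathbb R)\,e^{-(x-a)^2/2}\qquad\text{whenever }|x-b|\le1 .$$

*Proof.* We may assume $b=0$ and $\nu(\mathbb R)=1$. Let $M(x):=\int e^{\theta x-\theta^2/2}\nu(d\theta)$. The function

$$\ln m(x)+\tfrac12(x-a)^2=\ln M(x)-ax+\tfrac12a^2$$

is convex in $x$. At both $x=1$ and $x=-1$ it equals $\ln\Gamma(M(1),M(-1))$, where

$$\Gamma(A,B):=\sqrt{AB}\,\exp\big(\tfrac18\ln^2(A/B)\big).$$

The function $\phi(v):=\Gamma(v,1)$ satisfies $v^2\phi''(v)=\frac1{16}\phi(v)\ln^2v\ge0$. Hence $\Gamma(A,B)=B\phi(A/B)$ is convex. Since $\Gamma(e^{\theta-\theta^2/2},e^{-\theta-\theta^2/2})=1$ for every $\theta$, Jensen's inequality gives $\Gamma(M(1),M(-1))\le1$. $\square$

## 4 An Asymptotically Minimax Strategy

Let $\kappa:=u/r$. In round $t$ the learner knows $f_{t-1}$ and predicts

$$a_t:=b_t+\frac12\ln\frac{m_t(b_t+1)}{m_t(b_t-1)},\qquad m_t(x):=\frac12\sum_{j=\pm1}\int e^{-f_{t-1}(\theta)-j\kappa f_{t-1}'(\theta)}\,e^{-(x-\theta-j\kappa)^2/2}\,d\theta. \tag{7}$$

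Thus each position $\theta$ contributes two experts, which predict $\theta+\kappa$ and $\theta-\kappa$. The slope of the offline cost decides how the weight is split between them.

**Theorem 4.** *If $|x_t-b_t|\le1$ for all $t$, then strategy (7) satisfies*

$$\sum_{t=1}^T(a_t-x_t)^2\le L^*+\frac{4u^2T}{\lambda^2}.$$

*Consequently both bounds in (2) hold.*

*Proof.* Write $\Phi=\Phi_u$. The function $m_t$ has the form required by Lemma 3, for a measure of total mass $\int e^{-f_{t-1}}\cosh(\kappa f_{t-1}')$. This mass equals $\Phi(f_{t-1})$, because $|f'_{t-1}|\le r$. By Lemma 2 and (5),

$$\Phi(f_t)=\Phi(\tilde f_t)\le\int e^{-f_{t-1}(\theta)-(\theta-x_t)^2/2}\cosh\big(\kappa(f_{t-1}'(\theta)+\theta-x_t)\big)\,d\theta=e^{\kappa^2/2}\,m_t(x_t).$$

The last step expands the hyperbolic cosine and completes the square:

$$-\tfrac12(\theta-x)^2-j\kappa(\theta-x)=\tfrac12\kappa^2-\tfrac12(x-\theta-j\kappa)^2.$$

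Lemma 3 now gives

$$\Phi(f_t)\le e^{\kappa^2/2-(a_t-x_t)^2/2}\,\Phi(f_{t-1}).$$

At the start $\Phi(f_0)=2\alpha$. At the end, (5) gives

$$\Phi(f_T)\ge\alpha\int|f_T'|e^{-f_T}=2\alpha e^{-\min f_T}=2\alpha e^{-L^*/2}.$$

Chaining these inequalities and taking logarithms bounds the regret by $\kappa^2T=4u^2T/\lambda^2$.

Against comparators with $P\le V$ the regret is therefore at most $\lambda V+4u^2T/\lambda^2$. The second bound in (2) follows from

$$\inf_{\lambda>0}\big\{\lambda V+CT/\lambda^2\big\}=3(C/4)^{1/3}\,T^{1/3}V^{2/3}, \tag{8}$$

where the best choice is $\lambda=(2CT/V)^{1/3}$. $\square$

### 4.1 Implementation

By Lemma 1, $f_t'$ is obtained from $f_{t-1}'$ by adding $\theta-x_t$ and clipping to $[-r,r]$. It is therefore piecewise linear with at most $2t+1$ breakpoints. On each piece the integrals in (7) are Gaussian. Round $t$ takes $O(t)$ arithmetic operations and evaluations of $\exp$, $\ln$ and the error function.

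### 4.2 Tuning

The leading constant survives when $V$ is unknown and the comparator may start anywhere. Let $P^-(\hat{\boldsymbol a}):=P(\hat{\boldsymbol a})-\|\hat{\boldsymbol a}_1\|$ be the path length without its first step.

**Corollary 5.** *For $T\ge2$ and $\varepsilon\in(0,1]$ there is a strategy such that, for all data in $[-1,1]$ and all comparators,*

$$\sum_t(a_t-x_t)^2-\sum_t(\hat a_t-x_t)^2\le(1+\varepsilon)\,3u^{2/3}\,T^{1/3}P^-(\hat a)^{2/3}+O\big(\ln(T/\varepsilon)\big).$$

*Proof.* Clipping the comparator to $[-1,1]$ increases neither its loss nor $P^-$. So we assume that it lies there, and then $P^-\le2T$. Start (3) from $f_0(\theta)=r\max\{|\theta|-1,0\}$, for which $\Phi(f_0)=2+2\alpha$. The proof of Theorem 4 now bounds the regret by

$$\lambda P^-+4u^2T/\lambda^2+2\ln(1+\lambda).$$

Run one copy for each $\lambda=(1+\varepsilon)^j$, from $1$ up to the first value above $\sqrt T$. Combine these $J$ copies by Lemma 3, giving each prediction the weight $e^{-(\text{past loss})/2}$. This adds $2\ln J$ to the regret.

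The ideal value $\lambda^*=(8u^2T/P^-)^{1/3}$ is at least $1$. If some grid value lies in $[\lambda^*,(1+\varepsilon)\lambda^*]$, we use it and apply (8). Otherwise the largest grid value is below $\lambda^*$, and for it the first two terms sum to at most $2u^{2/3}T^{1/3}(P^-)^{2/3}+4u^2$. $\square$

## 5 Lower Bound

The lower bound needs only binary data and comparators that stay near the origin. It also holds if, as in [1], the comparator must pay to return there. Let $P^+(\hat a):=P(\hat a)+|\hat a_T|$.

**Theorem 6.** *Fix $\delta>0$. Restrict the data to $\{-1,1\}^T$ and the comparators to $[-\delta,\delta]^T$, and replace $P$ by $P^+$.*

*(a) If $\lambda\to\infty$ and $T/\lambda^2\to\infty$, the penalized game has value at least $(1-o(1))\,4u^2T/\lambda^2$.*

*(b) If $V/T\to0$ and $TV^2\to\infty$, the constrained game has value at least $(1-o(1))\,3u^{2/3}T^{1/3}V^{2/3}$.*

*In particular, both bounds in (2) are asymptotically tight in these ranges.*

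### 5.1 From regret to an exponential moment

Define the *gain* of a sequence by $\operatorname{gain}(a,x):=\sum_t(a_tx_t-\frac12a_t^2)$. Its square loss is $\|x\|^2-2\operatorname{gain}(a,x)$. Let $\omega$ be uniform on $\{-1,1\}^T$.

**Lemma 7.** *For every function $F$ on $\{-1,1\}^T$ and every learner,*

$$\max_x\big\{2F(x)-2\operatorname{gain}(a,x)\big\}\ge2\ln\mathbb E\,e^{F(\omega)}.$$

*Proof.* If the maximum is $R$, then $\mathbb Ee^{F(\omega)}\le e^{R/2}\,\mathbb Ee^{\operatorname{gain}(a,\omega)}$. The last expectation is at most $1$, because $a_t$ depends only on the past and $\cosh a_t\le e^{a_t^2/2}$. $\square$

### 5.2 Gaussian data

For $x\in\mathbb R^n$ let

$$H_{n,r}(x):=\max_{w\in\mathbb R^n}\big\{\operatorname{gain}(w,x)-rP^+(w)\big\}.$$

By (4), this equals $\frac12\|x\|^2-f_n(0)$.

**Lemma 8.** *For every $0<v<u$ there are $r$ and $n$ such that $\ln\mathbb E\,e^{H_{n,r}(\xi)}>v^2n/(2r^2)$, where $\xi\sim\mathcal N(0,I_n)$.*

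*Proof.* Regard $f_n$ as a function of the data too, and let

$$Z_n(\theta):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-f_n(\theta)}\,dx .$$

The expectation in the lemma is $Z_n(0)$. We first bound $\int Z_n$ from below. By Lemma 2 and Tonelli's theorem,

$$\int\Phi_s(f_t)\,\frac{dx_t}{\sqrt{2\pi}}=\int e^{-f_{t-1}(\theta)}\;\mathbb E\,h_s\big(f_{t-1}'(\theta)+\xi_1\big)\,d\theta. \tag{9}$$

Fix $s\in(v,u)$ and put $c:=u/s-1>0$. For $|z|\le r$, inequality (6) and the symmetry of $\xi_1$ give

$$\mathbb E\,h_s(z+\xi_1)\ge\beta\,h_s(z),\qquad\beta:=\mathbb E\big[\cosh(s\xi_1/r);\ |\xi_1|\le cr\big].$$

As $r\to\infty$ we have $\beta\ge1+s^2/(2r^2)-o(r^{-2})$. Fix $r$ with $\ln\beta>v^2/(2r^2)$. Now iterate (9). Since $\Phi_s(f_0)=2\cosh(s)/r$ and $h_s\le\cosh s$ on $[-r,r]$, we get

$$\int Z_n(\theta)\,d\theta\ge2\beta^n/r .$$

Next we control the tails. Let $f_n^\circ$ and $Z_n^\circ$ be defined with $r/2$ in place of $r$. For this penalty and $s=u$, inequality (5) shows that each application of (9) multiplies the potential by at most $e^{2u^2/r^2}$. As $h_u\ge1$, it follows that $\int Z_n^\circ\le C^n$ for some $C=C(r)$.

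Every path from $0$ to $\theta$ has length at least $|\theta|$, so $f_n(\theta)\ge f_n^\circ(\theta)+r|\theta|/2$. Hence there is $A=A(r)$ such that, for all $n\ge1$,

$$\int_{|\theta|>An}Z_n\le C^ne^{-rAn/2}\le1/r .$$

Since $\beta>1$, the interval $[-An,An]$ carries mass at least $\beta^n/r$.

Finally, (4) shows that $f_n$ is jointly convex and even in $(\theta,x)$. Marginals of log-concave functions are log-concave [20]. So $Z_n$ is even and log-concave, and is largest at $0$. Thus $Z_n(0)\ge\beta^n/(2Anr)$, and any large enough $n$ will do. $\square$

### 5.3 Proof of Theorem 6

Define

$$F_r(x):=\max_{\hat a\in[-\delta,\delta]^T}\big\{\operatorname{gain}(\hat a,x)-rP^+(\hat a)\big\},\qquad\Lambda(r):=\ln\mathbb E\,e^{F_r(\omega)}.$$

By Lemma 7, the restricted penalized game has value at least $2\Lambda(r)$. Its value is also at most $\mathcal R_1(T,2r)$. So Theorem 4 implies

$$\Lambda(r)\le\frac{u^2T}{2r^2}\qquad\text{for all }r>0. \tag{10}$$

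*Part (a).* Fix $v<u$, and let $r_0$ and $n$ be the values supplied by Lemma 8. Put $k:=\lceil r^2/r_0^2\rceil$. Divide time into $\lfloor T/(nk)\rfloor$ epochs, each made of $n$ blocks of $k$ rounds. The comparator is zero on leftover rounds.

Within an epoch, let $S\in\mathbb R^n$ list the block sums of $\omega$ divided by $\sqrt k$. Let $w$ attain $H_{n,r_0}(S)$. As $H_{n,r_0}\ge0$, we have $\|w\|\le2\|S\|$. If $\|S\|\le\delta\sqrt k/2$, let the comparator equal $w_j/\sqrt k$ on block $j$. It then lies in $[-\delta,\delta]$, and its penalized gain on the epoch is

$$\operatorname{gain}(w,S)-\frac r{\sqrt k}P^+(w)\ge H_{n,r_0}(S).$$

Otherwise let the comparator be zero on the epoch.

The length $P^+$ is subadditive under concatenation, and the epochs are independent. Therefore

$$\Lambda(r)\ge\Big\lfloor\frac T{nk}\Big\rfloor\,\ln\mathbb E\Big[e^{H_{n,r_0}(S)};\ \|S\|\le\delta\sqrt k/2\Big].$$

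As $r\to\infty$, the vector $S$ converges in law to $\mathcal N(0,I_n)$. The function $H_{n,r_0}$ is continuous. By Fatou's lemma and Lemma 8, the logarithm eventually exceeds $v^2n/(2r_0^2)$. Since $T/r^2\to\infty$, we get $\Lambda(r)\ge(1-o(1))\,v^2T/(2r^2)$. As $v<u$ was arbitrary,

$$\Lambda(r)=(1-o(1))\,\frac{u^2T}{2r^2}, \tag{11}$$

which proves (a).

*Part (b).* Fix $\varepsilon\in(0,1)$. Define $r$ by $V=(1+\varepsilon)u^2T/r^3$, and put $N:=u^2T/r^2$. Then $r\to\infty$, $N\to\infty$ and $rV=(1+\varepsilon)N$.

Let $p(x)$ be the length $P^+$ of the maximizer in $F_r(x)$. For $|\eta|<1$ we have $F_{(1+\eta)r}\ge F_r-\eta rp$. Together with (10), this gives for $\eta\in(0,1)$

$$\mathbb E\big[e^{F_r};\ rp<(1-\varepsilon)N\big]\le\exp\Big(N\Big[\frac1{2(1+\eta)^2}+\eta(1-\varepsilon)\Big]\Big),$$

$$\mathbb E\big[e^{F_r};\ rp>(1+\varepsilon)N\big]\le\exp\Big(N\Big[\frac1{2(1-\eta)^2}-\eta(1+\varepsilon)\Big]\Big).$$

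Both square brackets equal $\frac12-\varepsilon\eta+O(\eta^2)$, which is below $\frac12$ for a small fixed $\eta$. So by (11), the event $|rp-N|\le\varepsilon N$ contributes $e^{(1/2-o(1))N}$ to $\mathbb Ee^{F_r}$.

On this event the maximizer has $P^+\le V$, and its unpenalized gain is $F_r+rp\ge F_r+(1-\varepsilon)N$. Apply Lemma 7 with $F$ equal to the best gain under the constraint. It shows that the constrained game has value at least

$$(3-2\varepsilon-o(1))\,N=\frac{3-2\varepsilon-o(1)}{(1+\varepsilon)^{2/3}}\;u^{2/3}T^{1/3}V^{2/3}.$$

Letting $\varepsilon\to0$ proves (b). $\square$

## 6 Vector-valued Data

Treating coordinates separately loses a power of $d$. Instead we will project the data onto random directions. The projections have no dimension-free bound, but their fourth moments do. So we first give a scalar strategy whose regret depends on fourth powers of the data.

### 6.1 A strategy for unbounded scalar data

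Let $\zeta$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. In round $t$ define

$$W(z):=\min_\theta\big\{f_{t-1}(\theta)+\tfrac12(\theta-b_t)^2-z\theta\big\},$$

and let $\vartheta(z)$ be the minimizer. The function $W$ is concave with $W'=-\vartheta$. By strong convexity, $\vartheta$ is nondecreasing and $1$-Lipschitz. The learner predicts

$$a_t:=\mathbb E\,\vartheta(r\zeta). \tag{12}$$

Since $\vartheta$ is piecewise linear, this takes $O(t)$ elementary operations.

**Lemma 9.** *For arbitrary real data and hints, write $y_t:=x_t-b_t$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that strategy (12) satisfies*

$$\sum_t(a_t-x_t)^2-L^*\le\sum_t\min\Big\{\frac{24\,y_t^4}{\lambda^2},\ \frac{(1+\varepsilon)^2\pi^2y_t^4}{\lambda^2}+\frac{C_\varepsilon|y_t|^5}{\lambda^3}\Big\}.$$

*Proof.* Let $\Psi_t:=\mathbb E\min_\theta\{f_t(\theta)-r\zeta\theta\}$. Then $\Psi_0=0$, and $\Psi_T\le\min f_T=L^*/2$ because $\mathbb E\zeta=0$. Fix a round and drop its index from $a,b,x,y$. Put

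$$\sigma^2:=\operatorname{Var}\vartheta(r\zeta),\qquad Q^2:=\mathbb E\big(\vartheta(r\zeta)-b\big)^2=(a-b)^2+\sigma^2.$$

For $|z|\le r$, definition (3) gives

$$\min_\theta\{f_t(\theta)-z\theta\}=\min_\theta\{\tilde f_t(\theta)-z\theta\}=W(z+y)+yb+\tfrac12y^2.$$

Let $D(w):=\mathbb E\,\vartheta'(r\zeta+w)$. By Taylor's formula,

$$2\Psi_t=2\,\mathbb EW(r\zeta)+y^2-2y(a-b)-\mathcal E,\qquad\mathcal E:=2y^2\int_0^1(1-s)D(sy)\,ds. \tag{13}$$

Evaluating $W$ at its minimizer shows that

$$2\,\mathbb EW(r\zeta)\ge2\Psi_{t-1}+Q^2. \tag{14}$$

Together these give

$$(a-x)^2\le2(\Psi_t-\Psi_{t-1})+\mathcal E-\sigma^2 .$$

It remains to bound $\mathcal E$. The density of $r\zeta$ is $\varphi^2$, where $\varphi(z):=r^{-1/2}\cos(\pi z/(2r))$ on $[-r,r]$ and $\varphi:=0$ elsewhere. Note that $\|\varphi'\|_2=\pi/\lambda$. Integration by parts and Cauchy–Schwarz give

$$D(0)=-2\int(\vartheta-a)\,\varphi\varphi'\le2\pi\sigma/\lambda .$$

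As $0\le\vartheta'\le1$,

$$D(w)\le(1+\varepsilon)D(0)+I(w),\qquad I(w):=\int\big(\varphi(z-w)^2-(1+\varepsilon)\varphi(z)^2\big)_+\,dz .$$

We bound $I(w)$ in two ways. Its integrand is at most $(1+1/\varepsilon)(\varphi(z-w)-\varphi(z))^2$, so

$$I(w)\le(1+1/\varepsilon)\,\pi^2w^2/\lambda^2.$$

For the second bound, note that $\varphi$ is $\frac\pi2r^{-3/2}$-Lipschitz. The integrand is thus $O_\varepsilon(w^2/r^3)$, and it vanishes unless $0<\varphi(z-w)=O_\varepsilon(|w|r^{-3/2})$. Since $\varphi(z)\ge r^{-3/2}(r-|z|)$, this confines $z$ to a set of length $O_\varepsilon(|w|)$. Hence $I(w)=O_\varepsilon(|w|^3/\lambda^3)$.

Substituting into (13), we obtain

$$\mathcal E\le\frac{2(1+\varepsilon)\pi\sigma y^2}\lambda+\min\Big\{\frac{(1+1/\varepsilon)\pi^2y^4}{6\lambda^2},\ \frac{C_\varepsilon|y|^5}{\lambda^3}\Big\}. \tag{15}$$

The first term is at most $\sigma^2+(1+\varepsilon)^2\pi^2y^4/\lambda^2$. This gives the second expression in the lemma. Taking $\varepsilon=1/4$ gives the first, because $(\frac{25}{16}+\frac56)\pi^2<24$. Summing over rounds completes the proof. $\square$

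### 6.2 Averaging over directions

**Theorem 10.** *(a) In every dimension there is a deterministic strategy, using $O(d^2(d+t))$ elementary operations in round $t$, such that for arbitrary data and hints*

$$\sum_t\|\boldsymbol a_t-\boldsymbol x_t\|^2\le L^*+\frac{72}{\lambda^2}\sum_t\|\boldsymbol x_t-\boldsymbol b_t\|^4 .$$

*In particular, $\mathcal D_d(T,V)\le8\,T^{1/3}V^{2/3}$ for all $d$, $T$ and $V$.*

*(b) If $V/T\to0$ and $TV^2\to\infty$, then uniformly in $d$,*

$$3u^{2/3}-o(1)\ \le\ \frac{\mathcal D_d(T,V)}{T^{1/3}V^{2/3}}\ \le\ 3\Big(\frac{3\pi}2\Big)^{1/3}+o(1).$$

*Proof.* Let $\boldsymbol\xi$ be a random vector such that, for all $\boldsymbol y$,

$$\mathbb E\,\boldsymbol\xi\boldsymbol\xi^{\mathsf T}=\boldsymbol I,\qquad\mathbb E(\boldsymbol\xi^{\mathsf T}\boldsymbol y)^4\le3\|\boldsymbol y\|^4,\qquad\mathbb E|\boldsymbol\xi^{\mathsf T}\boldsymbol y|\le\gamma\|\boldsymbol y\|.$$

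For each value of $\boldsymbol\xi$, run (12) with data $\boldsymbol\xi^{\mathsf T}\boldsymbol x_t$, hints $\boldsymbol\xi^{\mathsf T}\boldsymbol b_t$ and penalty $\lambda/\gamma$. Call its prediction $a_t^{\boldsymbol\xi}$, and predict $\boldsymbol a_t:=\mathbb E[a_t^{\boldsymbol\xi}\boldsymbol\xi]$. The expectation exists because $a_t^{\boldsymbol\xi}$ is within $\lambda/\gamma$ of its hint.

The coordinates of $\boldsymbol\xi$ are orthonormal, so Bessel's inequality gives

$$\|\boldsymbol a_t-\boldsymbol x_t\|^2=\big\|\mathbb E[(a_t^{\boldsymbol\xi}-\boldsymbol\xi^{\mathsf T}\boldsymbol x_t)\boldsymbol\xi]\big\|^2\le\mathbb E(a_t^{\boldsymbol\xi}-\boldsymbol\xi^{\mathsf T}\boldsymbol x_t)^2.$$

Let $\hat{\boldsymbol a}$ attain $L^*$. The projected comparator $\boldsymbol\xi^{\mathsf T}\hat{\boldsymbol a}_t$ has expected loss $\sum_t\|\hat{\boldsymbol a}_t-\boldsymbol x_t\|^2$ and expected penalty at most $\lambda P(\hat{\boldsymbol a})$. So the regret is at most the expectation of the bound in Lemma 9, with $\lambda/\gamma$ in place of $\lambda$.

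For (a), let $\boldsymbol\xi$ consist of four-wise independent uniform signs, and take $\gamma=1$. There are explicit such distributions on $O(d^2)$ points [21]. The constant is $3\cdot24=72$, and the bound on $\mathcal D_d$ follows from (8).

For the upper bound in (b), let $\boldsymbol\xi$ be standard Gaussian, so that $\gamma^2=2/\pi$. For data in $\mathcal B$ and zero hints, the regret per round is at most

$$(1+\varepsilon)^2\,6\pi/\lambda^2+O_\varepsilon(\lambda^{-3}).$$

Take $\lambda=(12\pi T/V)^{1/3}$, which tends to infinity, apply (8), and let $\varepsilon\to0$. For the lower bound, confine the data to a line. Projecting predictions onto that line only reduces their loss, so Theorem 6 applies. $\square$

The ratio of the two constants in (b) is less than $1.49$.

## 7 Strongly Convex Losses

Let $\mathcal K\subset\mathbb R^d$ be nonempty, compact and convex. In round $t$ the learner plays $\boldsymbol b_t\in\mathcal K$ and receives a subgradient $\boldsymbol g_t$ of a $\mu$-strongly convex loss $\ell_t$ at $\boldsymbol b_t$. We assume $\|\boldsymbol g_t\|\le G$. The dynamic regret against a sequence $\hat{\boldsymbol a}$ in $\mathcal K$ is $\sum_t(\ell_t(\boldsymbol b_t)-\ell_t(\hat{\boldsymbol a}_t))$. The notation reflects the reduction below, in which the point played serves as the hint.

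**Theorem 11.** *Let $T$, $V$, $G$ and $\mu$ be given.*

*(a) If $d=1$, there is a strategy whose dynamic regret against every sequence in $\mathcal K$ with $P\le V$ is at most*

$$\tfrac32u^{2/3}\,(G^4/\mu)^{1/3}\,T^{1/3}V^{2/3}.$$

*No smaller constant is valid for all $\mathcal K$, $T$ and $V$.*

*(b) In every dimension, there is a strategy whose dynamic regret against every sequence in $\mathcal K$ with $P^-\le V$ is at most*

$$5\,(G^4/\mu)^{1/3}\,T^{1/3}V^{2/3}+61\,\frac{G^2}\mu(1+\ln T).$$

*Proof.* Both bounds are invariant under rescaling the domain, so we assume $G=\mu$.

*The reduction.* Take a square loss strategy whose prediction $\boldsymbol a_t(\boldsymbol b)$ is continuous in the hint, as all of ours are. By Brouwer's theorem there is a point $\boldsymbol b_t\in\mathcal K$ equal to the projection of $\boldsymbol a_t(\boldsymbol b_t)$ onto $\mathcal K$. Play this point. The vector $\boldsymbol n_t:=\boldsymbol a_t(\boldsymbol b_t)-\boldsymbol b_t$ then satisfies $\boldsymbol n_t^{\mathsf T}(\hat{\boldsymbol a}_t-\boldsymbol b_t)\le0$.

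Let $\boldsymbol y_t$ be the projection of $-\boldsymbol g_t/\mu$ onto $\{\boldsymbol y:\boldsymbol n_t^{\mathsf T}\boldsymbol y\le0\}$. Then $\|\boldsymbol y_t\|\le1$, and $-\boldsymbol g_t/\mu=\boldsymbol y_t+c\,\boldsymbol n_t$ for some $c\ge0$. Feed the point $\boldsymbol x_t:=\boldsymbol b_t+\boldsymbol y_t$ to the square loss strategy. By strong convexity,

$$\begin{aligned}\frac2\mu\big(\ell_t(\boldsymbol b_t)-\ell_t(\hat{\boldsymbol a}_t)\big)&\le2\boldsymbol y_t^{\mathsf T}(\hat{\boldsymbol a}_t-\boldsymbol b_t)-\|\hat{\boldsymbol a}_t-\boldsymbol b_t\|^2\\&=\|\boldsymbol y_t\|^2-\|\hat{\boldsymbol a}_t-\boldsymbol x_t\|^2\\&\le\big(\|\boldsymbol y_t\|^2-2\boldsymbol y_t^{\mathsf T}\boldsymbol n_t\big)-\|\hat{\boldsymbol a}_t-\boldsymbol x_t\|^2.\end{aligned}\tag{16}$$

*Part (a).* The term in parentheses is at most $(y_t-n_t)^2=(a_t-x_t)^2$. Theorem 4 and (8) give the upper bound. For sharpness, take $\mathcal K=[-\delta,\delta]$ and losses $(a\pm1)^2$, which have $\mu=2$ and $G=2(1+\delta)$ before rescaling. Apply Theorem 6(b) and let $\delta\to0$.

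*Part (b).* To make the first step free, we let the penalty grow from zero. Put

$$\lambda_t:=\min\{\lambda,\sqrt t\},\qquad r_t:=\lambda_t/2,\qquad\Delta_t:=r_t-r_{t-1}\le\frac1{2\sqrt t}.$$

Start from $f_0=0$, and use $r_t$ in the definitions of $f_t$, $a_t$, $\Psi_t$, $\sigma$ and $Q$ in round $t$. Then $\Psi_0=0$, and $2\Psi_T\le\sum_t(\hat a_t-x_t)^2+\lambda P^-(\hat a)$ for every scalar comparator.

Relations (13) and (15) hold with $r_t$ and $\lambda_t$. Only (14) changes. We use in turn the concavity of $W$, the argument for (14) at radius $r_{t-1}$, and the Lipschitz property of $\vartheta$:

$$\begin{aligned}2\,\mathbb EW(r_t\zeta)&\ge2\,\mathbb EW(r_{t-1}\zeta)-2\Delta_t\,\mathbb E\big[\zeta\,(\vartheta(r_t\zeta)-b)\big]\\&\ge2\Psi_{t-1}+\mathbb E\big(\vartheta(r_{t-1}\zeta)-b\big)^2-2\Delta_tQ\\&\ge2\Psi_{t-1}+Q^2-4\Delta_tQ\\&\ge2\Psi_{t-1}+\tfrac12\sigma^2-8\Delta_t^2 .\end{aligned}$$

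By (15) with $\varepsilon=1/4$,

$$\mathcal E-\tfrac12\sigma^2\le\big(\tfrac{25}8+\tfrac56\big)\pi^2y^4/\lambda_t^2\le40\,y^4/\lambda_t^2.$$

So (13) yields

$$y^2-2y(a-b)\le2(\Psi_t-\Psi_{t-1})+40\,y^4/\lambda_t^2+2/t .$$

Average this over the sign vectors $\boldsymbol\xi$ of Theorem 10(a), with $\boldsymbol a_t=\mathbb E[a_t^{\boldsymbol\xi}\boldsymbol\xi]$ as before. The left side becomes exactly the term in parentheses in (16). Summing over $t$ and using $\lambda_t^{-2}\le\lambda^{-2}+1/t$, we bound the dynamic regret by

$$\frac\mu2\Big(\lambda V+\frac{120\,T}{\lambda^2}+122\,(1+\ln T)\Big).$$

The claim follows from (8), since $\frac32\cdot30^{1/3}<5$. $\square$

The fixed point in (b) is the solution of a smooth convex program. Indeed, $\boldsymbol b-\boldsymbol a_t(\boldsymbol b)$ is the gradient of the convex function

$$\boldsymbol b\mapsto\mathbb E\min_\theta\big\{f^{\boldsymbol\xi}_{t-1}(\theta)+\tfrac12(\theta-\boldsymbol\xi^{\mathsf T}\boldsymbol b)^2-r_t\zeta\theta\big\},$$

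so $\boldsymbol b_t$ may be taken to be any minimizer of this function over $\mathcal K$.

## 8 Discussion

With a quadratic penalty, the past can be summarized by a quadratic function of the comparator's position. With path length, the summary is a convex function whose description grows with time. The game remains tractable because a single integral of that function is unaffected by the comparator's movement.

Our solution is exact only to leading order, and only for scalar data. We do not know the value of (1) at a finite horizon, or where the constant for $d\ge2$ lies in the interval of Theorem 10. It is also open whether the optimal constant can be reached in constant amortized time per round.

Other penalties may yield to the same method. Suppose an increment $w$ costs $2\psi(w)$, where $\psi$ is convex and even with conjugate $\psi^*$. A formal continuous-time calculation with $k=h-zh'$ suggests that the regret per round is an eigenvalue $c$ of

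$$k''-\frac2z\,k'-2\big(z\,{\psi^*}'(z)-\psi^*(z)\big)\,k=c\,k .$$

For path length, the boundary condition $k(r)=0$ gives $u\tanh u=1$. For squared increments, $k=e^{-z^2/(2\sqrt\lambda)}$ gives $c=1/\sqrt\lambda$, the rate found in [1]. We have not proved this general statement, and leave it as a conjecture.
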